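# A Globally Convergent Second-Order Algorithm for Fixed-Endpoint Optimal Control of Two-Step Bracket Generating Systems

Claude

*Autonomous unpublished manuscript*

Abstract—**The trust region method of Fukushima and Yamamoto is combined with the method of multipliers and applied to control-affine problems with a prescribed terminal state, a quadratic control cost, and no control bounds. Suppose that the data obey uniform smoothness bounds, that the control fields and their pairwise Lie brackets uniformly span the state space, and that the linear-quadratic subproblems are solved exactly. Then, for every target and every initial control, the generated controls and multipliers lie in a compact set. Every limit point is a normal extremal that reaches the target and satisfies a second-order condition. No constraint qualification is assumed. For almost every target, the whole sequence converges to a strict local minimizer, and accuracy ε asymptotically requires O(log log(1/ε)) subproblems. For minimum energy control of periodic driftless systems with independent control fields, the bracket condition is also necessary for such global convergence.**

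## I. Introduction

Fukushima and Yamamoto [11] introduced a trust region into the second variation method in order to remove the need for a good initial control. Their problem has a free terminal state, and their theorem on the limit control presupposes that the iterates converge. Local quadratic convergence of Newton's method for free-endpoint problems is now well understood; see [10] and its references.

A prescribed terminal state raises a different obstacle. The derivative of the endpoint map loses rank at singular controls, and a descent method may stop at such a control without reaching the target. General results on second-order methods for constrained problems accordingly allow infeasible limits or assume a constraint qualification [4], [17].

The obstacle is present even when no cost is minimized. The continuation method of Sussmann [16] and Chitour [6] is justified when singular controls can be avoided, as for strongly bracket generating systems. Gassiat and Suciu [12] prove convergence of a gradient flow for two-step nilpotent systems by starting it from white noise. General bracket generating driftless systems can be steered by inserting generic loops [15] or by using nilpotent approximations [7], but these constructions do not minimize a cost.

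This paper shows that a trust region method overcomes the obstacle by itself when the control fields and their pairwise brackets uniformly span the state space. Drift and singular controls are allowed, the initial control is arbitrary, and the algorithm computes no brackets. The reason is an a priori estimate: at any approximate second-order critical point, the multiplier grows at most linearly with the norm of the control. This rate is slow enough to keep the controls bounded while the terminal constraint is enforced. First-order critical points obey no such estimate.

The connection between brackets and the second variation is due to Goh [13], and its form in terms of the Morse index to Agrachev and Sarychev [3]. It has been used, together with compactness, to prove regularity of value functions [1], [2]. Lemma 3.3 below adapts that argument, which gives no rate of growth. The new results are the linear estimate of Theorem 3.2, valid for controls of any size that need not be minimizers, and the convergence theorems drawn from it.

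## II. Trust Region Method for Fixed-Endpoint Problems

Let the state $x(t)\in R^n$ and the control $u(t)\in R^m$ satisfy

$$\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad x(0)=x_0. \tag{2.1}$$

Given $T>0$ and a target $z\in R^n$, the problem is to

$$\text{minimize } J(u)=\int_0^T\Big[\tfrac12|u|^2+L(x)\Big]dt\quad\text{subject to } x(T)=z. \tag{2.2}$$

Throughout, the data are of class $C^\infty$, $L\ge0$, and (2.1) is solvable on $[0,T]$ for every $u\in L^2[0,T]$. The $L^2$ norm is written $\|\cdot\|$, and a prime denotes transposition. Put $E(u)=x(T)$ and $\psi(u)=E(u)-z$.

With $H=\frac12|u|^2+L+\lambda'(f_0+\sum u_if_i)$, each pair $(u,\mu)\in L^2\times R^n$ determines an adjoint function by

$$\dot\lambda=-H_x,\qquad \lambda(T)=\mu. \tag{2.3}$$

Write $[f,g]=(Dg)f-(Df)g$, and define along the trajectory

$$h_i=\lambda'f_i,\qquad \Omega_{ik}=\lambda'[f_i,f_k],\qquad 1\le i,k\le m.$$

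The Lagrangian $J+\mu'E$ has gradient $H_u=u+h$. Its Hessian $B$ is given by

$$\langle Bv,v\rangle=\|v\|^2+\int_0^T\big[2v'H_{ux}y+y'H_{xx}y\big]dt, \tag{2.4}$$

$$\dot y=\Big(Df_0+\sum u_iDf_i\Big)y+\sum v_if_i,\qquad y(0)=0, \tag{2.5}$$

and $DE(u)v=y(T)$.

We use some standard consequences of Gronwall's inequality and the affine form of (2.1). The maps $J$ and $E$ are smooth on $L^2$, with derivatives bounded on bounded sets, and $B-I$ is compact. If the controls converge weakly and the vectors $\mu$ converge, then $x$ and $\lambda$ converge uniformly, while $DE$ and $B$ converge in norm.

To state the main hypothesis, define for a covector $p$ at $x$ the coordinate-free quantity

$$N(x,p)=\Big\{\sum_{i=1}^m(p'f_i(x))^2+\sum_{1\le i<k\le m}(p'[f_i,f_k](x))^2\Big\}^{1/2}.$$

*Condition (A):* There is an $M\ge1$ such that every point of $R^n$ is the origin of a smooth chart onto the unit ball in which the following hold.

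- (A1) The fields $f_0,\dots,f_m$, their first and second derivatives, $L_{xx}$, and $L_x/\sqrt{1+L}$ are bounded by $M$.
- (A2) $|p|\le MN(0,p)$ for all $p$.

Examples are given in Section IV. Some results need only a weaker hypothesis. Call $u$ a *Goh control* if the adjoint equation, with $L$ omitted, has a nonzero solution $p$ such that $N(x(t),p(t))\equiv0$. Under (A) there are no Goh controls.

The terminal constraint is handled by the method of multipliers [14], [5]. At stage $j$ we consider the free-endpoint cost

$$\Psi_j(u)=J(u)+\frac1{2\nu_j}|\mu_j+\nu_j\psi(u)|^2. \tag{2.6}$$

With $H_u$ and $B$ evaluated at the pair $(u,\ \mu_j+\nu_j\psi(u))$, we have

$$\nabla\Psi_j=H_u,\qquad \nabla^2\Psi_j=B+\nu_j\,DE^*DE. \tag{2.7}$$

The subproblem is the linear-quadratic problem

$$\text{minimize } Q(v)=\langle\nabla\Psi_j,v\rangle+\tfrac12\langle\nabla^2\Psi_j\,v,v\rangle\quad\text{subject to }\|v\|\le\Delta. \tag{2.8}$$

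It has a solution, since $Q$ is weakly lower semicontinuous. A solution always means a global minimizer.

Fix $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, and $\bar\Delta>0$. Step 3 of the following algorithm is the iteration of [11].

*Step 0:* Take any $u_0\in L^2$ and $\nu_0\ge2$. Put $\mu_0=0$ and $j=0$.

*Step 1:* Put $u=u_j$ and $\Delta=\bar\Delta$.

*Step 2:* If $\|\nabla\Psi_j(u)\|\le\nu_j^{-2}$ and $\nabla^2\Psi_j(u)\ge-\nu_j^{-2}I$, go to Step 4.

*Step 3:* Find a solution $v$ of (2.8) and form $\rho=\{\Psi_j(u+v)-\Psi_j(u)\}/Q(v)$. If $\rho<\eta_1$, multiply $\Delta$ by $\gamma_1$. Otherwise replace $u$ by $u+v$, and multiply $\Delta$ by $\gamma_2$ if $\rho\ge\eta_2$. Go to Step 2.

*Step 4:* Put $u_{j+1}=u$, $\mu_{j+1}=\mu_j+\nu_j\psi(u)$, and $\nu_{j+1}=\nu_j^{3/2}$. Begin stage $j+1$ at Step 1.

## III. Convergence Analysis

Call a pair $(u,\mu)$ *$\kappa$-critical* if

$$\|H_u\|\le\kappa,\qquad \langle Bv,v\rangle\ge-\kappa\|v\|^2\quad\text{for all } v\in\ker DE(u). \tag{3.1}$$

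By (2.7), the pair $(u_{j+1},\mu_{j+1})$ is $\nu_j^{-2}$-critical, and hence $1$-critical. We first estimate the multipliers of such pairs. Positive constants $C$ and $c$ may change from line to line, and we write

$$\ell=\max_{0\le t\le T}\sqrt{1+L(x(t))}.$$

*Lemma 3.1:* Let $(u,\mu)$ be $\kappa$-critical. Let $[a,b]\subset[0,T]$ have length $\tau$ and contain $t_0$, and suppose that

$$\delta=\int_a^b(1+|u|)\,dt\le1.$$

Suppose that the arc $x([a,b])$ lies in one chart, and that the bounds (A1) hold along it. Put $\Lambda=\max\{\ell,|\lambda(t_0)|\}$ in this chart. Then

$$|\Omega_{ik}(t_0)|\le\frac{2\pi(n+1)(1+\kappa)}{\tau}+C\Lambda\delta, \tag{3.2}$$

where $C$ depends only on $M,m,n$.

*Proof:* Consider a variation $v$ supported in $[a,b]$ with $\int v\,dt=0$ and $y(b)=0$. Then $y$ vanishes outside $[a,b]$, so $v\in\ker DE(u)$.

Formula (2.4) may be evaluated in the given chart. Indeed, the part of the Lagrangian incurred after time $b$ is a function of $x(b)$ with differential $\lambda(b)$. Its Hessian contributes nothing, because $y(b)=0$.

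On $[a,b]$, Gronwall's inequality gives $|\lambda(t)-\lambda(t_0)|\le C\Lambda\delta$. The quantities $f_i$ and $Df_i$ vary by at most $C\delta$, and $\int_a^b|H_{xx}|dt\le C\Lambda\delta$. With $w(t)=\int_a^tv\,ds$, equation (2.5) gives

$$y(t)=\sum_iw_i(t)f_i(x(t_0))+O(\delta\sqrt\tau\,\|v\|).$$

We have $v'H_{ux}y=\sum_kv_k\lambda'(Df_k)y$. Also $\int w_iv_k\,dt=-\int w_kv_i\,dt$, since $w(a)=w(b)=0$. Therefore

$$\langle Bv,v\rangle=\|v\|^2+\sum_{i<k}\Omega_{ik}(t_0)\int_a^b(w_iv_k-w_kv_i)\,dt+O(\Lambda\delta\tau\|v\|^2). \tag{3.3}$$

Fix $i\ne k$, ordered so that $\Omega_{ik}(t_0)\le0$. Let $\omega_s=2\pi s/\tau$, and take

$$w_i=\sum_{s=1}^{n+1}\alpha_s\{\cos\omega_s(t-a)-1\},\qquad w_k=\sum_{s=1}^{n+1}\alpha_s\sin\omega_s(t-a),$$

with all other components zero. The requirement $y(b)=0$ consists of $n$ homogeneous linear equations, so it is met by some $\alpha\ne0$. Orthogonality gives

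$$\|v\|^2=\tau\sum\omega_s^2\alpha_s^2,\qquad \int_a^b(w_iv_k-w_kv_i)\,dt=\tau\sum\omega_s\alpha_s^2\ge\frac{\tau\|v\|^2}{2\pi(n+1)}.$$

Substitution in (3.3) and comparison with (3.1) prove (3.2). □

The next theorem is the central estimate.

*Theorem 3.2:* Suppose that (A) holds. Then every $\kappa$-critical pair satisfies

$$\max_{0\le t\le T}N(x(t),\lambda(t))\le C(1+\|u\|), \tag{3.4}$$

where $C$ depends only on $\kappa,M,m,n,T$, and $L(x_0)$.

*Proof:* Write $u=r-h$, where $\|r\|\le\kappa$. We first show that there is a constant $K$ such that, for every $t_0$,

$$|\lambda(t_0)|\le K\max\{\ell,|h(t_0)|\} \tag{3.5}$$

in the chart centered at $x(t_0)$.

Suppose that (3.5) fails for some $K\ge2M$. Then $\Lambda=|\lambda(t_0)|>K\ell$ and $|h(t_0)|<\Lambda/K$. By (A2), some pair of indices satisfies

$$|\Omega_{ik}(t_0)|\ge\Lambda/(mM). \tag{3.6}$$

Put

$$A=4\pi(n+1)(1+\kappa)mM,\qquad \tau=A/\Lambda\le A/K.$$

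For large $K$, there is an interval $[a,b]\subset[0,T]$ of length $\tau$ containing $t_0$. On it define $d(t)=|\int_{t_0}^t(1+|u|)ds|$.

As long as $d(t)$ is below a constant $c(M,m,n)\le1$, the trajectory stays in the chart and

$$|h(t)|\le\Lambda/K+C\Lambda d(t).$$

Since $|u|\le|r|+|h|$, this implies

$$d(t)\le\tau+\kappa\sqrt\tau+A/K+C\Lambda\Big|\int_{t_0}^td(s)\,ds\Big|.$$

Gronwall's inequality now gives

$$d(t)\le e^{CA}\big(2A/K+\kappa\sqrt{A/K}\big).$$

The right-hand side tends to zero as $K\to\infty$. For large $K$, the estimate therefore extends by continuity to all of $[a,b]$, and $\delta=d(a)+d(b)$ is as small as we please. Lemma 3.1 yields

$$|\Omega_{ik}(t_0)|\le\Lambda/(2mM)+C\Lambda\delta,$$

which contradicts (3.6). This proves (3.5). In particular,

$$N(x(t),\lambda(t))\le C(\ell+|h(t)|),\qquad 0\le t\le T. \tag{3.7}$$

It remains to show that $h$ cannot be concentrated on a short time interval. From (2.1) and (2.3),

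$$\dot h_i=\lambda'[f_0,f_i]-L_x'f_i+\sum_k(r_k-h_k)\Omega_{ki}.$$

Multiply by $h_i$ and sum over $i$. The cubic term $\sum h_ih_k\Omega_{ki}$ vanishes by skew symmetry. By (A), $|\lambda'[f_0,f_i]|\le CN$ and $|L_x'f_i|\le C\ell$. Hence (3.7) gives

$$\Big|\frac d{dt}\big(\ell^2+|h|^2\big)\Big|\le C(1+|r|)\big(\ell^2+|h|^2\big).$$

Since $\int|r|dt\le\kappa\sqrt T$, it follows that

$$\ell^2+|h(t)|^2\le C\big(\ell^2+|h(s)|^2\big)\quad\text{for all } s,t.$$

Integration over $s$ gives $\max|h|\le C(\ell+\|u\|+\kappa)$. Finally, (A1) bounds the time derivative of $\sqrt{1+L}$ by $C(1+|u|)$, so $\ell\le C(1+\|u\|)$. Now (3.7) gives (3.4). □

Without (A), there is still a qualitative bound.

*Lemma 3.3:* Suppose that there are no Goh controls. For each $R$ and $\kappa$, the multipliers $\mu$ of the $\kappa$-critical pairs with $\|u\|\le R$ form a bounded set.

*Proof:* Otherwise there is a sequence of such pairs along which $|\mu|\to\infty$, $u$ converges weakly to some $\bar u$, and $\mu/|\mu|$ converges. Then $\lambda/|\mu|$ converges uniformly to a nonzero solution $p$ of the homogeneous adjoint equation for $\bar u$. Since $\|h\|\le R+\kappa$, we have $p'f_i\equiv0$.

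The trajectories are uniformly bounded, so Lemma 3.1 applies in the original coordinates for small $\tau$, with $\delta\le C\sqrt\tau$. Divide (3.2) by $|\mu|$, pass to the limit along the sequence, and then let $\tau\to0$. This gives $p'[f_i,f_k]\equiv0$. Thus $\bar u$ is a Goh control, a contradiction. □

We turn to the algorithm. The usual trust region argument shows that every stage is finite.

*Lemma 3.4:* If $\Psi_j(u_j)$, $|\mu_j|/\nu_j$, and $|z|$ are at most $S$, then stage $j$ solves at most $C(S)\nu_j^8$ subproblems.

*Proof:* The iterates of the stage satisfy $\|u\|\le\sqrt{2S}$. Within distance one of this ball, the second and third derivatives of $\Psi_j$ are bounded by some $\beta=C(S)\nu_j\ge1$. Put $\epsilon=\nu_j^{-2}$ and $\Delta_*=(1-\eta_1)\epsilon/\beta$.

Suppose that the test in Step 2 fails and that $\Delta\le\Delta_*$. A step along the negative gradient, or along a direction of curvature below $-\epsilon$, shows that $-Q(v)\ge\epsilon\Delta^2/2$. The Taylor remainder is at most $\beta\Delta^3/6$, so the step is accepted.

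The radius therefore stays above $\underline\Delta=\min\{\bar\Delta,\gamma_1\Delta_*\}$, and each accepted step lowers $\Psi_j\ge0$ by at least $\eta_1\epsilon\underline\Delta^2/2\ge c\nu_j^{-8}$. This bounds the number $s$ of accepted steps. The number $s'$ of rejected steps is bounded through $\underline\Delta\le\bar\Delta\gamma_2^s\gamma_1^{s'}$. □

We can now prove global convergence.

*Theorem 3.5:* Suppose that (A) holds, and let $z$ and $u_0$ be arbitrary.

(i) The sequence $\{(u_j,\mu_j)\}$ is relatively compact in $L^2\times R^n$, the values $J(u_j)$ converge, and $|\psi(u_{j+1})|\le C/\nu_j$.

(ii) Every limit point $(u^*,\mu^*)$ satisfies $E(u^*)=z$ and $H_u=0$. Moreover, $B\ge0$ on a closed subspace of $\ker DE(u^*)$ whose codimension in $L^2$ is at most $n$.

(iii) Stage $j$ solves at most $C\nu_j^8$ subproblems.

The constants, and the bounds on $u_j$ and $\mu_j$, are uniform for $z$ and $u_0$ in bounded sets.

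Without (A), assertions (i) and (ii) hold if there are no Goh controls and $\{u_j\}$ is bounded. In the absence of Goh controls, $\{u_j\}$ is bounded whenever $E(u_0)=z$ and $\nu_0$ is sufficiently large.

*Proof:* Write $J_j=J(u_j)$. For $j\ge1$, the algorithm gives

$$\psi(u_j)=\frac{\mu_j-\mu_{j-1}}{\nu_{j-1}},\qquad \Psi_j(u_{j+1})\le\Psi_j(u_j). \tag{3.8}$$

The numbers $\theta_j=\nu_{j-1}^{-1/2}$ are summable, and

$$\theta_j=\nu_{j-1}/\nu_j=\nu_j/\nu_{j-1}^2.$$

We first bound the terminal states. Put

$$a_j=\Big(\frac{2J_j}{\nu_{j-1}}+\frac{|\mu_j|^2}{\nu_{j-1}^2}\Big)^{1/2},\qquad b_j=\frac{|\mu_j|}{\nu_j}.$$

Then $b_0=0$ and $b_j\le\theta_ja_j$. By (3.8),

$$a_{j+1}^2=\frac{2\Psi_j(u_{j+1})}{\nu_j}\le\frac{2J_j}{\nu_j}+\Big|\frac{\mu_j}{\nu_{j-1}}+\frac{\mu_j}{\nu_j}-\frac{\mu_{j-1}}{\nu_{j-1}}\Big|^2.$$

The triangle inequality gives $a_{j+1}\le a_j+b_j+b_{j-1}$. Since $\sum\theta_j<\infty$, the sequence $\{a_j\}$ is bounded. So is $|\psi(u_j)|\le a_j+b_{j-1}$.

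On a compact set of terminal states, (A2) and continuity give $|\mu|\le CN(x,\mu)$ in the original coordinates. Theorem 3.2 therefore yields

$$|\mu_j|^2\le C(1+J_j). \tag{3.9}$$

On the other hand, (2.6) and (3.8) give

$$J_{j+1}\le\Psi_j(u_j)\le J_j+3\theta_j\big(|\mu_j|^2+|\mu_{j-1}|^2\big). \tag{3.10}$$

Thus $G_j=1+\max_{i\le j}J_i$ satisfies $G_{j+1}\le(1+C\theta_j)G_j$. It follows that $u_j$, $\mu_j$, and $\Psi_j(u_j)$ are bounded, with the stated uniformity. The estimate for $\psi$ follows from (3.8), and (iii) follows from Lemma 3.4. By (3.10), the increases of the nonnegative sequence $J_j$ are summable, so it converges.

Take a subsequence along which $u_j$ converges weakly to $u^*$ and $\mu_j\to\mu^*$. The corresponding functions $h$ converge uniformly, while $\|u_j+h\|\to0$. Hence the convergence is strong, and the limit satisfies $H_u=0$ and $E(u^*)=z$.

For the second-order condition, choose $n$ orthonormal functions whose span $X_j$ contains the range of $DE(u_j)^*$. Pass to a subsequence on which they converge weakly, and let $X$ be the span of their limits. If $v\perp X$, then its projection $v_j$ on $X_j^\perp$ converges to $v$. We have $DE(u_j)v_j=0$, so (3.1) applies to $v_j$ with $\kappa=\nu_{j-1}^{-2}$. In the limit, $DE(u^*)v=0$ and $\langle Bv,v\rangle\ge0$. This proves (ii).

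If there are no Goh controls and $\{u_j\}$ is bounded, Lemma 3.3 bounds $\{\mu_j\}$, and the same arguments give (i) and (ii). Finally, suppose that there are no Goh controls and that $E(u_0)=z$. Then $J_1\le J_0$. As long as $J_i\le J_0+1$ for $i\le j$, Lemma 3.3 and (3.10) give $J_{j+1}\le J_j+C\theta_j$, with $C$ independent of $\nu_0$. For large $\nu_0$ we have $C\sum\theta_j\le1$, and boundedness follows by induction. □

If $DE(u^*)$ is onto, the subspace in (ii) is its whole kernel, and we obtain the classical second-order necessary condition. We next show that this case, together with the sufficient condition, holds for almost every target. The use of Sard's theorem on the flow of extremals is familiar in geometric control [1].

*Theorem 3.6:* Suppose that (A) holds. There is a null set $Z\subset R^n$, independent of $u_0$, such that the following hold for every $z\notin Z$ and every $u_0$.

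(i) The sequence $(u_j,\mu_j)$ converges to a pair $(u^*,\mu^*)$, and $u^*$ is a strict local minimizer of (2.2) in $L^2$.

(ii) $\|u_j-u^*\|+|\mu_j-\mu^*|=O(\nu_j^{-4/3})$.

(iii) Every sufficiently late stage solves at most three subproblems.

Consequently, accuracy $\varepsilon$ is attained after $O(\log\log(1/\varepsilon))$ subproblems as $\varepsilon\to0$, with a constant that may depend on $z$ and $u_0$. Without (A), the same holds for every run with bounded $\{u_j\}$ if there are no Goh controls.

*Proof:* Substitute $u=-h$ in the state and adjoint equations, and solve them with $x(0)=x_0$ and $\lambda(0)=p$. The terminal state $\mathcal E(p)$ is smooth on the open set of $p$ for which this extremal exists on $[0,T]$. Place its critical values in $Z$. They form a null set by Sard's theorem.

Cover the regular points of $\mathcal E$ by countably many open sets on which $\mathcal E$ is a diffeomorphism. On each, the cost of the extremal is a smooth function $V_\alpha(z)$. The relation $H_u=0$ gives $\nabla V_\alpha=-\mu$. Distinct extremals ending at $z$ have distinct $\mu$, by uniqueness of the backward solution. The sets

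$$\{z:V_\alpha(z)=V_\beta(z),\ \nabla V_\alpha(z)\ne\nabla V_\beta(z)\}$$

are hypersurfaces, and we add them to $Z$.

For $z\notin Z$, distinct extremals ending at $z$ thus have distinct costs. By Theorem 3.5, all limit points have the same cost. Hence the whole sequence converges.

Consider the map $(u,\mu)\mapsto(H_u,\psi)$ at the limit. If $(v,\zeta)$ is in the kernel of its derivative, then

$$Bv+DE^*\zeta=0,\qquad DE\,v=0. \tag{3.11}$$

The induced variations of $x$ and $\lambda$ solve the linearized extremal system with $y(0)=y(T)=0$. Since $D\mathcal E$ is invertible, they vanish, and so do $v$ and $\zeta$. The derivative is a compact perturbation of the identity, and is therefore invertible.

In particular, $DE$ is onto, so $B\ge0$ on its kernel. If $v$ is in this kernel and $\langle Bv,v\rangle=0$, then $Bv$ is orthogonal to the kernel. Then (3.11) holds for some $\zeta$, and $v=0$. As $B-I$ is compact, $B$ is coercive on the kernel. This proves (i). It also gives $B+\bar\nu\,DE^*DE\ge2cI$ for some $\bar\nu,c>0$.

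Let $e_j$ denote the error in (ii). The inverse function theorem and (3.8) give

$$e_{j+1}\le C\{\nu_j^{-2}+(e_j+e_{j+1})/\nu_j\}.$$

Thus a bound $e_j=O(\nu_j^{-s})$ implies the same bound with $s$ replaced by $\frac23\min\{2,1+s\}$. Starting from $s=0$, we obtain $2/3$, $10/9$, and $4/3$. This proves (ii).

Now let $\nu=\nu_j$ be large, and consider the ball $\|u-u^*\|\le\nu^{-7/6}$. There $\mu_j+\nu\psi(u)=\mu^*+O(\nu^{-1/6})$, so (2.7) gives $\nabla^2\Psi_j\ge cI$. The second and third derivatives of $\Psi_j$ are $O(\nu)$. Also

$$\nabla\Psi_j(u^*)=DE^*(\mu_j-\mu^*)=O(\nu^{-4/3}).$$

Hence $\Psi_j$ has a critical point within $O(\nu^{-4/3})$ of $u^*$.

The distances $d_k$ from this point to the Newton iterates started at $u_j$ satisfy $d_0=O(\nu^{-4/3})$ and $d_{k+1}\le C\nu d_k^2$. The Newton steps are shorter than $\bar\Delta$, and $|\rho-1|\le C\nu\|v\|\to0$. They are therefore the steps taken by the algorithm. After three of them, $d_3=O(\nu^{-11/3})$ and $\|\nabla\Psi_j\|=O(\nu^{-8/3})$, so the test in Step 2 is passed. This proves (iii). The final count follows from $\nu_j=\nu_0^{(3/2)^j}$. □

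For the terminal error alone, a logarithmic bound holds with no exceptional targets. Consider the following *finishing iteration*. Apply Step 3 repeatedly to $\Theta(u)=\frac12|\psi(u)|^2$, starting with $\Delta=|\psi(u)|^{1/2}$. After each update, replace $\Delta$ by $\min\{\Delta,|\psi(u)|^{1/2}\}$, and stop if $\psi(u)=0$.

*Theorem 3.7:* Suppose that there are no Goh controls. For each $R$ there are $e_R>0$, $C$, and $q<1$ with the following property. If the finishing iteration starts with $\|u\|\le R$ and $|\psi(u)|\le e_R$, then it converges to a control that reaches $z$, and $|\psi|\le Cq^k$ after $k$ subproblems.

Under (A), a sufficiently large fixed number of stages followed by the finishing iteration therefore attains $|\psi|\le\varepsilon$ with $O(\log(1/\varepsilon))$ subproblems, uniformly for $z$ and $u_0$ in bounded sets.

*Proof:* We claim that there is a $c>0$ such that, for $\|u\|\le R+1$ and $|p|=1$, either $\|DE^*p\|\ge c$, or

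$$p'D^2E(v,v)\le-c\quad\text{for some unit } v\in\ker DE.$$

If both alternatives fail, then $(u,p/c)$ is $\kappa$-critical with $\kappa$ depending on $R$ but not on $c$. Lemma 3.3 excludes this for small $c$.

Let $e=|\psi(u)|\le1$ and $\Delta=\theta\sqrt e$, where $\theta\le1$. The model is

$$Q(v)=\psi'DE\,v+\tfrac12|DE\,v|^2+\tfrac12\psi'D^2E(v,v).$$

Let $v$ solve the subproblem, and put $P=-Q(v)$. Apply the claim with $p=\psi/e$. In the first case, test a gradient step whose length is a small multiple of $\Delta^2$. In the second, test a step of length $\Delta$ along the given direction. Both give, with a smaller $c$,

$$P\ge ce\Delta^2. \tag{3.12}$$

The derivative of $Q(sv)$ at $s=1$ is nonpositive, so $\langle\nabla^2\Theta\,v,v\rangle\le2P$. With (3.12), this gives $|DE\,v|^2\le CP$. Also $\Delta^4\le C\theta^2P$. Expansion of $\psi(u+v)$ now yields

$$|\Theta(u+v)-\Theta(u)-Q(v)|\le C\big(e\Delta^3+|DE\,v|\Delta^2+\Delta^4\big)\le C\theta P.$$

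The step is thus accepted whenever $\theta\le\theta_*$, for a constant $\theta_*\in(0,1]$.

Initially $\theta=1$, and an accepted step does not decrease $\theta$. Hence $\theta\ge\gamma_1\theta_*$ throughout, and the number of consecutive rejections is bounded. By (3.12), each accepted step reduces $e$ by a fixed factor. The total length of the accepted steps is at most $C\sqrt{e_R}$. For small $e_R$, the iterates therefore remain in $\|u\|\le R+1$ and converge. The last assertion follows from Theorem 3.5. □

## IV. Examples

Condition (A) holds in each of the following cases.

1. The unicycle, with $f_1=(\cos x_3,\sin x_3,0)'$ and $f_2=(0,0,1)'$, any drift that is bounded together with its first two derivatives, and any nonnegative quadratic $L$.
2. A left-invariant system on a two-step Carnot group whose control fields span the first layer, with $L=0$. The charts are left translates of a single chart.
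3. A system that is periodic in each state variable, with $L$ periodic or quadratic, such that the fields $f_i$ and $[f_i,f_k]$, $1\le i,k\le m$, span $R^n$ at every point.

The second class contains the nonholonomic integrator

$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1u_2-x_2u_1,\qquad x(0)=0.$$

Along an extremal, $u$ rotates with angular speed $2|\mu_3|$. There are thus extremals with $|u|\equiv1$ and arbitrarily large multipliers, and Theorem 3.2 is false without the second condition in (3.1).

For $z=(0,0,1)'$ and $u_0=0$, a method of multipliers with only a gradient test never moves, since every $\nabla\Psi_j$ vanishes at $u=0$. The present algorithm leaves this singular control, and its limit points reach the target.

Brackets of greater length cannot replace those in (A2).

*Theorem 4.1:* Let $f_0=0$ and $L=0$. Let $f_1,\dots,f_m$ be periodic in each state variable and linearly independent at every point. Then $E(u_j)\to z$ for all choices of $x_0$, $z$, and $u_0$ if and only if the fields $f_i$ and $[f_i,f_k]$ span $R^n$ at every point.

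*Proof:* Sufficiency follows from Theorem 3.5. Conversely, suppose that $N(x_0,p)=0$ for some $p\ne0$. Take $u_0=0$ and $z=x_0-sp$, with $s>0$.

If $u_1=\dots=u_j=0$, then $\mu_j+\nu_j\psi(0)=s\sigma_jp$, where $\sigma_j=\nu_0+\dots+\nu_j\le4\nu_j$. Hence $\nabla\Psi_j(0)=0$.

The matrix $S_{ik}=p'(Df_k)f_i$ at $x_0$ is symmetric, because $p$ annihilates the brackets. With $w=\int_0^Tv\,dt$, formulas (2.4) and (2.7) give

$$\langle\nabla^2\Psi_j(0)v,v\rangle=\|v\|^2+s\sigma_j\,w'Sw+\nu_j\Big|\sum_iw_if_i(x_0)\Big|^2.$$

By linear independence, this is at least $\|v\|^2$ for small $s$, uniformly in $j$. Thus $u=0$ is a strict local minimizer of $\Psi_j$, and $u_{j+1}=0$. By induction, $E(u_j)=x_0\ne z$ for all $j$. □

The conditional parts of Theorems 3.5 and 3.6 apply far beyond the two-step case. For $2\le m<n$, a generic system (2.1), in the Whitney topology, has no Goh control with a nonconstant trajectory [8]. Constant trajectories are excluded when $f_0(x_0)$ lies outside the span of the control fields.

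## V. Conclusion

Under Condition (A), the trust region iteration of [11], combined with the method of multipliers, needs neither a good initial control nor a constraint qualification. Feasibility of the limits, boundedness of the multipliers, and compactness of the iterates all follow from the structure of the system. For almost every target, so do convergence of the whole sequence, the second-order sufficient condition, and a doubly logarithmic asymptotic iteration count. A related use of second-order criticality to obtain feasibility occurs in low-rank semidefinite programming [9].

The minimizers found are local, the subproblems are assumed to be solved exactly, and the effect of time discretization has not been studied. For systems that have no Goh controls but violate (A), the convergence theorems require bounded iterates. We have proved this only for a feasible initial control and a sufficiently large initial penalty.
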